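# The number of cutting-planes needed for the edge-weighted maximal clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large a class of valid inequalities must be to improve the trivial linear programming bound for the heaviest clique with at most $b$ nodes in an edge-weighted complete graph on $n$ nodes. Fix $b\ge3$, use edge variables only, and allow weights of both signs. The trivial bound overestimates the optimum by a factor of at most $\binom b2$. We show that every class that lowers this worst-case factor by a constant has at least $2^{n^{2-o(1)}}$ members, whereas $2^{O(n^2)}$ inequalities reach any fixed factor greater than 1. Up to a squared logarithmic factor, the logarithm of the number needed for a fixed improvement of less than 2 is the Ruzsa–Szemerédi number for hypergraphs of uniformity $\lceil b/2\rceil$. The lower bound $2^{n^{2-o(1)}}$ persists when node variables are added.

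**Keywords:** Cutting-plane; Clique polytope; Integrality gap; Ruzsa–Szemerédi problem; Hypergraph containers

## 1. Introduction

A cutting-plane algorithm is designed in two stages. One first settles on a class $F$ of valid inequalities. One then searches $F$, instance by instance, for members that the current solution violates. However well this search is organized, its bound is no better than that of the linear program containing all of $F$. When the bound is poor, it is hard to tell whether $F$ was badly chosen or no good choice was available.

Dijkhuizen and Faigle (1993) met this difficulty with the problem of finding a heaviest clique on at most $b$ nodes. Their algorithm often failed on small graphs even for $b=3,4,5$, where enumeration takes polynomial time. They end by asking whether other simple classes would do better. Later authors added node variables and had more success in practice (Park et al., 1996; Macambira and de Souza, 2000; Sørensen, 2004).

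The classes of Dijkhuizen and Faigle have $2^{O(n\log n)}$ members, as does any class indexed by a few node sets, a path or a tree. We ask how many members a class needs before it improves the worst case at all.

For fixed $b$, the answer is given by a classical extremal function. Let $R_r(n)$ be the maximal size of an $r$-uniform hypergraph on $n$ points without cycles of length 2 or 3, and put $r=\lceil b/2\rceil$. Let $N$ be the number of inequalities in the edge variables needed to lower the worst-case ratio from $\binom b2$ to a fixed $\gamma$ with $\binom b2-2<\gamma<\binom b2$. We prove that, for large $n$,

$$c\,R_r(n)\ \le\ \log N\ \le\ C\,R_r(n)\log^2\frac{n^2}{R_r(n)}.$$

Thus $\log N$ has order $n^2$ for $b=3,4$. For $b\ge5$ it is $n^{2-o(1)}$ but $o(n^2)$. For $b\le6$ we determine $\log N$ to this accuracy for every fixed ratio between 1 and $\binom b2$, apart from two transition points.

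We know of no earlier bound of this kind for the clique polytope. The lower bounds of Braun et al. (2015) and Braverman and Moitra (2013) apply even to extended formulations. For that reason such bounds cannot exceed $2^{O(n)}$, and for fixed $b$ they cannot exceed $O(n^b)$. Dukes and Garaschuk (2016) study the facets of the cone generated by triangles and ask whether a simpler cone approximates it. Theorem 3 gives one precise negative answer.

Several ideas are borrowed. Our lower bound extends a folklore construction of triangle-free graphs recorded by Balogh and Petříčková (2014). The upper bound uses hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015), with the query rule of Campos and Samotij (2024, Theorem B). Its last step follows Balogh and Petříčková, whose argument implicitly covers all triangle-free graphs by $2^{o(n^2)}$ $K_5$-free graphs. They rely on the removal lemma, whereas we need a bound in terms of $R_r(n)$ itself. A similar equivalence with Ruzsa–Szemerédi graphs was found for matching covers by Goel et al. (2012).

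Section 2 fixes the model. Sections 3 and 4 contain the lower and the upper bound, and Section 5 collects the results.

Our statements are asymptotic and concern the worst case. They bound the size of a class, not the time needed to separate it, and they predict nothing about particular small instances.

## 2. The clique polytope and its relaxations

Let $K_n=(V,E)$ be the complete graph. We write $E(K)$ for the edges within $K\subseteq V$, $\chi^D$ for the incidence vector of a set $D$, and $x(D)=\sum_{e\in D}x_e$. Graphs on $V$ are identified with their edge sets. The *clique polytope* is

$$\mathbb P_n(b)=\operatorname{conv}\{\chi^{E(K)}: K\subseteq V,\ 2\le|K|\le b\}.$$

Put $B=\binom b2$. Unless stated otherwise, $b\ge3$ is fixed, $n$ is large, and constants may depend on all fixed parameters. Logarithms are natural.

For a class $F$ of inequalities valid for $\mathbb P_n(b)$, consider

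$$\text{(LP)}\qquad \max\ w\cdot x\quad\text{s.t.}\quad 1\le x(E)\le B,\quad 0\le x_e\le1,\quad x\text{ satisfies }F.$$

For $F=\emptyset$, this is the program with which Dijkhuizen and Faigle start. Let $\operatorname{opt}(w)$ be the maximum of $w\cdot x$ over $\mathbb P_n(b)$. The *gap* of $F$ is the supremum of the value of (LP) over all $w\in\mathbb R^E$ with $\operatorname{opt}(w)=1$. Such a $w$ has $w_e\le1$ for all $e$, so the gap is at most $B$. We study

$$N(\gamma)=\min\{|F|: F\text{ has gap at most }\gamma\}.$$

Valid inequalities can be normalized. If $a\cdot x\le a_0$ is valid, then $a_e\le a_0$ for all $e$. For $a_0\le0$, the inequality therefore follows from $x\ge0$ and $x(E)\ge1$. Otherwise scale it to $a_0=1$ and raise every coefficient below $-B$ to $-B$. A clique containing such an edge still has negative weight. So the inequality stays valid, becomes stronger on $x\ge0$, and has the form

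$$a\cdot x\le1,\qquad -B\le a_e\le1. \tag{2.1}$$

**Proposition 1.** *For every fixed $\gamma>1$, $\log N(\gamma)=O(n^2)$.*

**Proof.** Let $\varepsilon=\min\{\gamma-1,1\}$. Let $F$ consist of all valid inequalities $a\cdot x\le1$ whose coefficients are multiples of $\varepsilon/B$ in $[-B-1,1]$. If $\operatorname{opt}(w)=1$, bring $w\cdot x\le1$ into the form (2.1) and round down. This yields a member of $F$ with $w_e\le a_e+\varepsilon/B$ for all $e$. Hence (LP) has value at most $1+\varepsilon$. □

A hypergraph is *linear* if any two hyperedges share at most one point. A *3-cycle* consists of three distinct points and three distinct hyperedges, one through each pair of these points. Thus $R_r(n)$ is the maximal number of hyperedges in a linear $r$-uniform hypergraph on $n$ points without 3-cycles. Mantel's theorem gives $R_2(n)=\lfloor n^2/4\rfloor$. For fixed $r\ge3$,

$$R_r(n)\ge n^{2-o(1)}\qquad\text{and}\qquad R_r(n)=o(n^2). \tag{2.2}$$

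This is due to Ruzsa and Szemerédi (1978) for $r=3$ and to Erdős et al. (1986) in general. (They forbid three hyperedges on at most $3r-3$ points, which changes the extremal number by at most $n$.) We abbreviate

$$R_r^*(n)=R_r(n)\log^2\bigl(n^2/R_r(n)\bigr).$$

By (2.2), also $R_r^*(n)=o(n^2)$ for $r\ge3$.

We use two standard inequalities.

- *Hoeffding (1963).* Let $m$ independent variables each range over an interval of length at most $L$. Their average exceeds its mean by more than $\eta$ with probability at most $\exp(-2m\eta^2/L^2)$.
- *Harris (1960).* Let $X$ be a random subset of a finite set, with elements chosen independently. If $\phi$ is an increasing function and $\mathcal A$ is a decreasing event of positive probability, then $\mathbb E(\phi(X)\mid\mathcal A)\le\mathbb E\,\phi(X)$.

## 3. Points that are hard to cut off

We start from an average of many cliques. In each clique, we move the weight of certain edges onto one of them, chosen at random. A given inequality hardly notices the change, but most of the cliques are destroyed.

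**Proposition 2.** *Let $b=b_1+\dots+b_r$ with $r\ge2$ positive integer parts, and fix*

$$0<\gamma<\Gamma:=\sum_{i<j}b_ib_j+|\{i:b_i\ge2\}|.$$

*There is $c>0$ such that every class $F$ with $|F|<\exp(cR_r(n))$ has gap greater than $\gamma$. If all $b_i\le2$, then $\Gamma=B$, and* (LP) *has a feasible point with $x(E)>\gamma$ whose support is triangle-free.*

**Proof.** Take a hypergraph attaining $R_r(n)$. Choose disjoint random sets $V_1,\dots,V_r$ of $\lfloor n/b\rfloor$ points each. A hyperedge meets every $V_i$ with probability at least $(2b)^{-r}$. So for some choice, $m\ge(2b)^{-r}R_r(n)$ hyperedges do, and we keep only these.

Replace each point of $V_i$ by a *cluster* of $b_i$ nodes. This uses at most $n$ nodes and turns the hyperedges into $b$-sets $K^1,\dots,K^m$, which we call *blocks*. An edge of a block is *inner* if it lies in a cluster, and *crossing* otherwise. Each block has $D=\sum_{i<j}b_ib_j$ crossing edges. By linearity, no crossing edge belongs to two blocks.

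Independently for each $j$, choose a crossing edge $e_j$ of $K^j$ uniformly at random. With $I_j$ the set of inner edges of $K^j$, put

$$x=\frac1m\sum_{j=1}^m\bigl(\chi^{I_j}+D\chi^{\{e_j\}}\bigr). \tag{3.1}$$

Then $x(E)=B$, and $0\le x_e\le1$ once $m\ge B$. The $j$-th summand has mean $\chi^{E(K^j)}$.

Choose $0<\eta\le1$ with $\Gamma/(1+\eta)>\gamma$. For a valid inequality (2.1), the number $a\cdot x$ is an average of $m$ independent terms. Each has mean at most 1 and ranges over an interval of length at most $2B^2$. Hence

$$\Pr(a\cdot x>1+\eta)\le\exp\bigl(-\eta^2m/(2B^4)\bigr).$$

If $|F|<\exp(\eta^2m/(2B^4))$, some outcome therefore makes $x/(1+\eta)$ feasible for (LP).

Fix this outcome. Give weight $1/\binom{b_i}2$ to each edge inside a cluster of size $b_i\ge2$, weight 1 to each $e_j$, and weight $-B$ to all other edges. Then $w\cdot x=\Gamma$.

We claim that no $e_j$ lies in a triangle of edges of positive weight. If the third node were in the cluster of an endpoint of $e_j$, then $K^j$ would have two chosen edges. If it were in a third cluster, the triangle would consist of chosen edges from three distinct blocks, giving a 3-cycle.

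A clique of positive weight is thus a single $e_j$ or a subset of a cluster. So $\operatorname{opt}(w)=1$, while (LP) has value at least $\Gamma/(1+\eta)>\gamma$. If all $b_i\le2$, the clusters contain no triangles either, and the last assertion follows. □

## 4. An algorithm that generates cutting-planes

Call a triangle *light* for a vector in $\mathbb R^E$ if its three entries sum to at most 1. If $\operatorname{opt}(w)=1$, every triangle is light for $w$. We show that a small set of vectors dominates all discretized weights of this kind and retains many light triangles.

**Proposition 3.** *Fix $r\ge3$ and a finite nonempty set $\Lambda\subset[-1,1]$. There is a set $\mathcal C\subseteq\Lambda^E$ with $\log|\mathcal C|=O(R_r^*(n))$ such that:*

(a) *if all triangles are light for $a\in\Lambda^E$, then $a\le u$ for some $u\in\mathcal C$;*

(b) *for each $u\in\mathcal C$, any $2r-1$ nodes contain a triangle that is light for $u$.*

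The set $\mathcal C$ will consist of the outputs of an algorithm that learns about $a$ only through questions "is $a_e=\ell$?". We count the outputs by bounding the number of positive answers.

A *label* is a pair $(e,\ell)\in E\times\Lambda$, and $\ell$ is its *level*. Three labels form a *conflict* if their edges form a triangle and their levels sum to more than 1. A set of labels is *free* if it contains no conflict. A *bad clique* consists of one label on each edge of an $r$-clique, such that every triangle in it is a conflict. Put

$$R=R_r(n),\quad k=\binom r2,\quad q=|\Lambda|,\quad \rho=r^{-r},\quad s=\frac{4q^kR}{\rho},\quad \delta=\frac{\rho}{18k^3q}.$$

Given a probability distribution on bad cliques, let $\pi$ be the distribution of a uniformly chosen label of a random bad clique. For a set $U$ of labels, let $\Pi(U)$ consist of all $\pi$ that arise in this way from bad cliques contained in $U$ and satisfy

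$$\pi_\sigma\le\delta/s\quad\text{for every label }\sigma. \tag{4.1}$$

This set is convex and compact, and possibly empty. With $\pi\in\Pi(U)$ we associate the random set $X$ that contains each label $\sigma$ independently with probability $p_\sigma=1-e^{-s\pi_\sigma}$. Let $\phi(X)$ be the maximal size of a free subset of $X$.

**Proposition 4.** *For every $\pi\in\Pi(U)$, we have $\mathbb E\,\phi(X)\le(1-3\delta)s$.*

**Proof.** Draw a Poisson number, with mean $s$, of independent bad cliques from a distribution that gives rise to $\pi$. By (4.1), two draws have a common edge with probability at most

$$\sum_{e}\Bigl(k\sum_\ell\pi_{(e,\ell)}\Bigr)^2\le k^2q\delta/s.$$

The expected number of such pairs is at most $k^2q\delta s/2\le\rho s/4$.

Color the nodes independently and uniformly with $r$ colors. Keep the draws whose nodes receive distinct colors, and then discard one member of each pair with a common edge. In expectation, at least $3\rho s/4$ draws remain. Their node sets form a linear hypergraph. Sort them into at most $q^k$ classes according to the levels they place on the $k$ pairs of colors.

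As long as a class has more than $R$ members, it contains a 3-cycle, whose three draws we set aside. The three nodes of this cycle have distinct colors. The labels that the three draws place on its edges therefore have the same levels as a triangle of one bad clique, and so they form a conflict. The expected number of triples set aside is at least

$$\tfrac13\bigl(3\rho s/4-q^kR\bigr)=\rho s/6.$$

Finally, select one label uniformly and independently from each of the original draws. The multiplicities of the labels are independent Poisson variables with means $s\pi_\sigma$. So the set of selected labels is distributed as $X$. Each triple set aside contributes its conflict to $X$ with probability $k^{-3}$, and these conflicts are disjoint. A free subset misses a label from each of them. Hence $\mathbb E\,\phi(X)\le s-\rho s/(6k^3)\le(1-3\delta)s$. □

Let the input $a\in\Lambda^E$ have only light triangles, so that $\{(e,a_e):e\in E\}$ is free. To *ask* the label $(e,\ell)$ is to test whether $a_e=\ell$. All choices below are made by fixed rules that depend only on the previous answers.

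(0) Let $U$ be the set of all labels.

(1) If $\Pi(U)=\emptyset$, go to (4). Otherwise take $\pi\in\Pi(U)$ of maximal entropy $H(\pi)=-\sum\pi_\sigma\log\pi_\sigma$, with associated random set $X$. Set $Q=S=\emptyset$.

(2) Let $\mathcal A$ be the event that $X\cap Q\subseteq S$ and $X\cup S$ is free. If some label $\sigma\notin Q$ satisfies
$$\Pr(\sigma\in X\mid\mathcal A)<(1-\delta)p_\sigma,$$
ask it and add it to $Q$. Add it also to $S$ if the answer is positive. Repeat (2) until no such label exists.

(3) Remove $Q$ from $U$ and go to (1).

(4) Choose a maximal family of pairwise disjoint bad cliques in $U$. Ask all their labels and remove them from $U$.

(5) Let $Y$ be the set of all labels with a positive answer, and call their edges *known*. For a known edge put $u_e=a_e$. For any other edge, let $u_e$ be the largest $\ell$ such that $(e,\ell)\in U$ and $Y\cup\{(e,\ell)\}$ is free. Output $u$.

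A label asked in (2) has $p_\sigma>0$ and so lies in $U$. Thus no label is asked twice.

**Proof of Proposition 3.** We call one pass through steps (1)–(3) a *round*.

*Each round has at most $s/\delta$ positive answers.* The set $S$ is always free. So $\mathcal A$ is a decreasing event that contains the outcome $X=\emptyset$, and $\Pr(\mathcal A)\ge e^{-s}$. A negative answer can only shrink $\mathcal A$. A positive answer for $\sigma$ replaces $\mathcal A$ by the event $\{X: X\cup\{\sigma\}\in\mathcal A\}$, whose probability is

$$\Pr(\mathcal A\mid\sigma\in X)=\Pr(\mathcal A)\,\frac{\Pr(\sigma\in X\mid\mathcal A)}{p_\sigma}<(1-\delta)\Pr(\mathcal A).$$

Hence $e^{-s}\le(1-\delta)^{|S|}$, which gives $|S|\le s/\delta$.

*Each round ends with $\pi(Q)\ge\delta$.* By (4.1), $p_\sigma\ge(1-\delta)s\pi_\sigma$. On $\mathcal A$ we have $\phi(X)=|X|$. Proposition 4, Harris's inequality and the stopping rule in (2) now give

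$$(1-3\delta)s\ \ge\ \mathbb E(|X|\mid\mathcal A)\ \ge\ (1-\delta)^2s\,(1-\pi(Q))\ \ge\ (1-2\delta-\pi(Q))\,s.$$

*There are $O(\log(n^2/R))$ rounds.* Let $\pi'\in\Pi(U\setminus Q)$ be the distribution chosen in the next round. For $0<t<1$, put $\pi^t=(1-t)\pi+t\pi'\in\Pi(U)$. Since $\pi'$ vanishes on $Q$, Jensen's inequality gives

$$-\sum\pi_\sigma\log\pi^t_\sigma\ge H(\pi),$$

$$-\sum\pi'_\sigma\log\pi^t_\sigma\ge H(\pi')-\log\bigl(1-\pi^t(Q)\bigr)\ge H(\pi')+(1-t)\delta.$$

Add these with weights $1-t$ and $t$, use $H(\pi^t)\le H(\pi)$, divide by $t$, and let $t\to0$. We obtain $H(\pi')\le H(\pi)-\delta$. By (4.1), all entropies lie between $\log(s/\delta)\ge\log(qR)$ and $\log(qn^2)$. The claim follows.

*There are few outputs.* Step (4) asks fewer than $s/\delta$ labels, since otherwise the uniform distribution on the chosen family would give a member of $\Pi(U)$. So every run has at most $T=O(R\log(n^2/R))$ positive answers among at most $qn^2$ answers. The positions of the positive answers determine the run and its output. The set $\mathcal C$ of outputs therefore satisfies

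$$|\mathcal C|\le\sum_{j\le T}\binom{qn^2}{j}\le\Bigl(\frac{n^2}{R}\Bigr)^T\Bigl(1+\frac R{n^2}\Bigr)^{qn^2}=\exp\bigl(O(R_r^*(n))\bigr).$$

*Properties* (a) *and* (b). If $e$ is not known, then $(e,a_e)$ was never asked, and $\ell=a_e$ is a candidate in step (5). So $u$ is well defined and $a\le u$.

Now consider $2r-1$ nodes. If two known edges among them are adjacent, the triangle they span is light for $u$ by step (5). Otherwise the known edges among them form a matching with at most $r-1$ edges. Some $r$ of the nodes then span no known edge, and the labels $(e,u_e)$ on these nodes lie in $U$. After step (4), $U$ contains no bad clique. So one of their triangles is light for $u$. □

It remains to find right-hand sides for the vectors in $\mathcal C$.

**Proposition 5.** *Let $u\in[-1,1]^E$ be such that any $2r-1$ nodes contain a light triangle, where $r\ge3$. If $t\ge2r-2$ and $|K|\le t$, then*

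$$u(E(K))\le\binom t2-2(t-2r+2). \tag{4.2}$$

**Proof.** Put $z_e=(1-u_e)/2\ge0$. Each light triangle has $z$-weight at least 1. We show by induction on $|K|$ that some set of at most $z(E(K))$ nodes meets all light triangles in $K$.

If some node has $z$-degree at least 1 within $K$, take it and apply induction to the rest. Otherwise no two light triangles in $K$ share an edge, because the $z$-degrees of its endpoints would sum to at least 2. There are then at most $z(E(K))$ light triangles, and we take one node from each.

At most $2r-2$ nodes of $K$ lie outside the set just found. So $z(E(K))\ge|K|-2r+2$, which is (4.2) for $|K|=t$. The right-hand side of (4.2) increases with $t$ and equals $\binom{2r-2}2$ at $t=2r-2$. It therefore bounds the weight of smaller sets as well. □

## 5. Results

### 5.1. Arbitrary weights

Put $\gamma_r=B-2(b-2r)$.

**Theorem 1.** *Fix $b\ge3$ and $1<\gamma<B$.*

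(1) *We have $n^{2-o(1)}\le\log N(\gamma)\le O(n^2)$.*

(2) *If $\gamma<\lfloor b^2/4\rfloor+2$, then $\log N(\gamma)=\Theta(n^2)$.*

(3) *If $r\ge3$, $b/3\le r\le\lceil b/2\rceil$ and $\gamma_{r-1}<\gamma<\gamma_r$, then*

$$\log N(\gamma)=\Omega(R_r(n))\qquad\text{and}\qquad\log N(\gamma)=O(R_r^*(n)).$$

(4) *If $b\ge7$ and $\gamma>5B/7$, then $\log N(\gamma)=o(n^2)$.*

**Proof.** The upper bounds in (1) and (2) are Proposition 1. The lower bounds come from Proposition 2, with the following partitions of $b$.

- For (1), and for (3) with $b=2r-1$, use $\lceil b/2\rceil$ parts of size at most 2. Then $\Gamma=B$.
- For (2), use the parts $\lfloor b/2\rfloor$ and $\lceil b/2\rceil$. Then $\Gamma=\min\{B,\lfloor b^2/4\rfloor+2\}$.
- For (3) with $2r\le b\le3r$, use $b-2r$ parts of size 3 and $3r-b$ parts of size 2. Then $\Gamma=\gamma_r$.

For the upper bound in (3), choose $\varepsilon>0$ with $1/\varepsilon$ integral and $\gamma_{r-1}+\varepsilon B\le\gamma$. Apply Proposition 3 to the set $\Lambda$ of multiples of $\varepsilon$ in $[-1,1]$. By Proposition 5 with $t=b$, the inequalities

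$$u\cdot x\le\gamma_{r-1}\qquad(u\in\mathcal C) \tag{5.1}$$

are valid. Let $\operatorname{opt}(w)=1$, and obtain $a_e$ by rounding $\max\{w_e,-1\}$ down to $\Lambda$. All triangles are light for $a$: those containing an entry $-1$ trivially, and the others because they are light for $w$. So some $u\in\mathcal C$ has $w_e\le u_e+\varepsilon$ for all $e$. Under (5.1), the value of (LP) is at most $\gamma_{r-1}+\varepsilon B\le\gamma$.

For (4), take $r=3$. By Proposition 5, each $u\in\mathcal C$ gives weight at most 15 to every set of at most seven nodes. Averaging over 7-subsets shows that $u\cdot x\le\frac{15}{21}B$ is valid. Now argue as before, with $5B/7$ in place of $\gamma_{r-1}$. □

For $b\le6$, the theorem covers every ratio $1<\gamma<B$ except $\gamma=8$ for $b=5$ and $\gamma=11$ for $b=6$ (see Table 1).

**Table 1**

| $b$ | $B$ | $\log N(\gamma)=\Theta(n^2)$ | $\log N(\gamma)$ between $cR_3(n)$ and $CR_3^*(n)$ |
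|---|---|---|---|
| 3 | 3 | $1<\gamma<3$ | – |
| 4 | 6 | $1<\gamma<6$ | – |
| 5 | 10 | $1<\gamma<8$ | $8<\gamma<10$ |
| 6 | 15 | $1<\gamma<11$ | $11<\gamma<15$ |

### 5.2. The classical max-clique problem

A graph $G$ is encoded by the weights $w^G$ that equal 1 on $G$ and $-B$ elsewhere. If $G$ is triangle-free and has an edge, then $\operatorname{opt}(w^G)=1$. By Proposition 2, such instances already force the lower bound in Theorem 1(1). They also lead to a purely graph-theoretic statement.

**Theorem 2.** (1) *Fix $t\ge3$ and put $r=\lceil t/2\rceil$. Let $M$ be the least number of $K_t$-free graphs on $V$ such that every triangle-free graph on $V$ is a subgraph of one of them. Then $\log M=\Omega(R_r(n))$ and $\log M=O(R_r^*(n))$.*

(2) *Let $4\le b\le n$, where $b$ may depend on $n$. Some class of $2^{o(n^2)}$ valid inequalities makes the value of* (LP) *at most 6 for all $w^G$ with $G$ triangle-free. For each fixed $\gamma<6$, a class that achieves the value $\gamma$ in place of 6 has $2^{\Omega(n^2)}$ members.*

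**Proof.** (1) The upper bound is trivial for $r=2$. For $r\ge3$, apply Proposition 3 with $\Lambda=\{-1,1\}$, and identify a vector with the graph of its entries 1. Then (a) applies to every triangle-free graph, and (b) says that the members of $\mathcal C$ are $K_{2r-1}$-free.

Conversely, given a covering family, the inequalities $x(C)\le\binom t2-1$ for its members $C$ are valid for $\mathbb P_n(t)$. They exclude all points with triangle-free support and $x(E)>\binom t2-1$. Proposition 2 gives the lower bound.

(2) Use the inequalities $w^C\cdot x\le6$, where $C$ runs through a smallest family from (1) with $t=5$. They are valid, and $G\subseteq C$ implies $w^G\le w^C$. For the lower bound, note that inequalities valid for $\mathbb P_n(b)$ are valid for $\mathbb P_n(4)$, and apply Proposition 2 with $4=2+2$. □

### 5.3. Node variables and facility location

We now add a variable $y_v$ for each node. We also admit inequalities that hold only for cliques with exactly $b$ nodes, as in the location problem of Späth (1985). The normalization (2.1) is then unavailable, and the following estimate replaces it.

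**Proposition 6.** *Let $g\in\mathbb R^E$ satisfy $g(E(K))\ge0$ whenever $|K|=b$, and let $\bar g$ be its mean entry. Then either $g=0$ or $\bar g>0$. If $\bar g=1$ and $0<\tau\le n^2$, then*

$$\sum_{e:\,g_e<-\tau}|g_e|\le C_b\,n^2/\sqrt\tau, \tag{5.2}$$

*where $C_b$ depends only on $b$.*

**Proof.** By averaging, $g(E(W))\ge0$ whenever $|W|\ge b$. In particular, $\bar g\ge0$. For $|W|=b+2$ and distinct $i,j\in W$,

$$g_{ij}=g(E(W))-g(E(W-i))-g(E(W-j))+g(E(W-i-j)).$$

So the positive part satisfies $g^+_{ij}\le g(E(W))+g(E(W-i-j))$. Averaging over $W,i,j$ gives $g^+(E)=O(n^2\bar g)$. If $\bar g=0$, this forces $g=0$.

Let $\bar g=1$ and put $d_i=\frac1n\sum_jg^+_{ij}$, so that $\sum_id_i=O(n)$. Averaging $g(E(K))\ge0$ over the $b$-sets containing $i$ and $j$ yields

$$-g_{ij}\le O(d_i+d_j+1). \tag{5.3}$$

Let $T_i=\{j:g_{ij}<-\tau\}$. Every $(b-1)$-subset of $T_i$ has $g$-weight at least $\tau$, since adding $i$ makes it a $b$-set. If $|T_i|\ge b-1$, averaging over these subsets gives

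$$\tau\binom{|T_i|}2\le\binom{b-1}2\,g^+(E)=O(n^2).$$

In all cases, then, $|T_i|=O(n/\sqrt\tau)$. By (5.3), the sum in (5.2) is $O\bigl(\sum_i(d_i+1)|T_i|\bigr)=O(n^2/\sqrt\tau)$. □

**Theorem 3.** *Fix $b\ge3$ and $\varepsilon>0$. There is $c>0$ with the following property for large $n$. Consider any system of at most $\exp(cR_b(n)^5/n^8)$ linear inequalities in $(x,y)\in\mathbb R^E\times\mathbb R^V$ that hold for $(\chi^{E(K)},\chi^K)$ whenever $|K|=b$. Then there are a solution $(x,y)$ and a triangle-free graph $G$ with*

$$x\ge0,\qquad x(E)=B,\qquad x(E\setminus G)\le\varepsilon.$$

**Proof.** For an edge $e=ij$, put $z^e=(B\chi^{\{e\}},\frac b2\chi^{\{i,j\}})$. The average of $z^e$ over the edges of a $b$-set $K$ is $(\chi^{E(K)},\chi^K)$. Let $\bar z$ be the average of $z^e$ over all of $E$.

Take a linear $b$-uniform hypergraph on $V$ with $m=R_b(n)$ hyperedges and no 3-cycle. Choose an edge $e_j$ uniformly and independently within the $j$-th hyperedge. These edges are distinct and form a triangle-free graph $G$. With $\eta=\varepsilon/B$, put

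$$(x,y)=\frac1{1+\eta}\Bigl(\frac1m\sum_jz^{e_j}+\eta\bar z\Bigr).$$

This point has the three stated properties.

Write an inequality of the system as $f\ge0$ with $f$ affine, and put $g_e=f(z^e)$. Proposition 6 applies to $g$. If $g=0$, our point satisfies the inequality. Otherwise scale to $\bar g=1$. The point then satisfies the inequality provided $\frac1m\sum_jg_{e_j}\ge-\eta$.

Put $\tau=(2C_bn^2/(\eta m))^2$, which is at most $n^2$ by (2.2). Let $h$ be $g$ with its entries truncated to $[-\tau,B\tau]$. Every $b$-set $K$ has $h(E(K))\ge0$, because either $h\ge g$ on $E(K)$ or one entry equals $B\tau$. So each $h_{e_j}$ has nonnegative mean. By (5.2),

$$\frac1m\sum_jg_{e_j}\ge\frac1m\sum_jh_{e_j}-\frac\eta2.$$

By Hoeffding's inequality, applied to $-h$, our point violates $f\ge0$ with probability at most

$$\exp\Bigl(-\frac{\eta^2m}{2(B+1)^2\tau^2}\Bigr)=\exp\bigl(-\Omega(m^5/n^8)\bigr).$$

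A union bound over the system finishes the proof. □

By (2.2), the permitted number of inequalities is $2^{n^{2-o(1)}}$. For the weights $w^G$, the relaxation has value at least $B-(B+1)\varepsilon$, while no clique weighs more than 1. For the location problem, assign cost 0 to the edges of $G$ and cost 1 to the others. The relaxation then has minimum at most $\varepsilon$, while every $b$-clique costs at least $B-\lfloor b^2/4\rfloor\ge1$.

## 6. Discussion

In the worst case, the classes of Dijkhuizen and Faigle were not an unlucky choice. For fixed $b$ and $\varepsilon>0$, every class of at most $2^{n^{2-\varepsilon}}$ valid inequalities has gap $B-o(1)$, with or without node variables. This does not make the problem hard, since for fixed $b$ the class of all valid inequalities can be separated in polynomial time. It shows that a class with a better guarantee must spend $n^{2-o(1)}$ bits to specify some of its members.

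Other additional variables help only if there are many of them. The projection of a system of $N$ inequalities with $d$ additional variables is described by at most $(N+1)^{d+1}$ inequalities. Indeed, each extreme ray of the projection cone is determined by its support, which has size at most $d+1$. By Theorem 1, a formulation of polynomial size with a fixed gap below $B$ therefore needs at least $n^{2-o(1)}$ additional variables.

Two questions remain open. We do not know whether the factor $\log^2(n^2/R_r(n))$ in Theorem 1(3) can be removed. And for $b\ge7$, we have not located the ratio at which $\log N(\gamma)$ drops from order $n^2$ to $o(n^2)$. Theorem 1 places it between $\lfloor b^2/4\rfloor+2$ and $\frac57\binom b2$, and for $b=5,6$ it equals the first of these expressions.
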